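\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Curved slices of nearly least area]{Spherical integrals over curved slices of nearly least area}
\author{Claude}
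\date{Autonomous unpublished manuscript}

\begin{abstract}
Integrals over flat slices of high-dimensional spheres converge to Gaussian Radon transforms. We extend this to certain curved slices by proving a dimension-free stability theorem for the Almgren--Gromov waist inequality. Let $3\le d<n$, and let the sphere of radius $\sqrt d$ in $\R^n$ be swept out by $(d-1)$-dimensional cycles. Normalize area so that a great slice has area $1$, and suppose that the areas of the cycles vary continuously and are at most $1+\delta\le 2$. Then one of the cycles integrates all $1$-Lipschitz functions bounded by $1$ as some great slice does, up to an error $C\sqrt\delta$. The constant depends on neither the dimension nor the codimension, and the exponent is optimal. The same estimate holds for every regular zero set of an odd map with this dimension and area bound. In fixed codimension we deduce a Gaussian limit theorem for such zero sets when their areas tend to $1$, and we also prove one for slices whose area and mean curvature approach those of an affine slice. The proof combines an entropy estimate on rectifiable sets with a min-max theorem for several weights at once.
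\end{abstract}

\maketitle

\section{Introduction}

In the kinetic theory of Maxwell and Boltzmann, the Gaussian law appears as the distribution of a few coordinates of a point on a sphere of high dimension. Sengupta \cite{Sengupta} and Peterson--Sengupta \cite{PS} carried this over to slices. If $S^{n-1}(\sqrt n)$ is cut by an affine subspace of fixed codimension, then the mean over the slice of a function of finitely many variables tends to a value of its Gaussian Radon transform. Alam \cite{Alam} removed their nondegeneracy assumption for bounded continuous functions. His argument takes place on one sphere of hyperfinite dimension, and its central step is a stability statement: rotating a great slice infinitesimally does not change the integrals over it.

These results all concern flat slices. We ask what happens when a slice is bent rather than rotated, and which geometric property of flat slices forces the Gaussian limit. A natural candidate is that great slices have least area. By Crofton's formula they have least area among the zero sets of odd maps (see Berger \cite{Berger}). By the waist inequality of Almgren and Gromov \cite{Almgren65,Gromov83,Gromov03}, every family of slices that sweeps out the sphere has a member at least as large as a great slice. To pass from these facts to a limit theorem, one needs to know that near equality forces nearness to a great slice. Compactness arguments do not suffice, because the estimate must hold at unit scale on a sphere whose radius and dimension grow.

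In codimension one, the corresponding Gaussian problem is the dimension-free stability of the isoperimetric inequality. It was settled by Mossel--Neeman \cite{MN}, Eldan \cite{Eldan} and, with the optimal exponent, Barchiesi--Brancolini--Julin \cite{BBJ}. Their proofs work with the region that the slice encloses, which has no counterpart in higher codimension. There, B\"ogelein--Duzaar--Fusco \cite{BDF} proved stability of Almgren's Euclidean isoperimetric inequality, with constants depending on the dimensions. The volume gap theorems of \cite{CLY,GeLi,OpenAI} treat the related question of how small the area of an exactly minimal curved slice can be. We know of no earlier quantitative stability theorem for the waist inequality in codimension two or more.

We prove such a theorem, with an absolute constant and the optimal exponent, for slices of dimension at least two and of any codimension. Some notation is needed to state it.

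\subsection{Notation and definitions}
The letter $C$ denotes absolute constants, which may change from line to line. Matrices and their derivatives carry the Hilbert--Schmidt norm $|\cdot|$. For a linear subspace $L$, we write $P_L$ for the orthogonal projection onto $L$ and $\mu_L$ for the standard Gaussian measure on $L$. Fix integers $3\le d<n$ and put
\[
m=d-1,\qquad \gamma=n-d,\qquad \Sp=S^{n-1}(\sqrt d).
\]
A \emph{great slice} is a set $\Sp\cap L$ with $\dim L=d$. It is a copy of $S^{d-1}(\sqrt d)$, and $\sigma_L$ denotes its uniform probability measure.

A \emph{cycle} is an $m$-dimensional flat cycle modulo $2$ of finite mass \cite{Fleming}, for example a closed submanifold. We also use integral $m$-varifolds, that is, rectifiable sets with positive integer multiplicities \cite{Allard,Simon}. For a cycle or varifold $Z$, let $\|Z\|$ be its area measure, and let $\sigma_Z$ be $\|Z\|$ divided by the area of a great slice. Let $\Theta(Z)$ be the total mass of $\sigma_Z$, and let $\bar\sigma_Z=\sigma_Z/\Theta(Z)$. The same notation is used on spheres of other radii. We say that $Z$ has \emph{mean curvature} $h$ if $h$ is tangent to the sphere and $\int\dv_ZW\,d\sigma_Z=-\int h\cdot W\,d\sigma_Z$ for all smooth vector fields $W$ tangent to the sphere.

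\begin{definition}
A \emph{sweepout} is a family of cycles $(Z_t)_{t\in[0,1]^\gamma}$ that is continuous in the flat topology, has continuous area, vanishes on the boundary of the cube, and is not null-homotopic relative to that boundary. A cycle is \emph{essential} if it is the preimage of a cycle in $\Sp/\{\pm1\}$ whose homology class modulo $2$ is nonzero.
\end{definition}

The fibres of a real analytic map $F\colon\Sp\to(0,1)^\gamma$ form a sweepout, provided that the critical points in each fibre have zero $m$-dimensional measure (Appendix B). If $F\colon\Sp\to\R^\gamma$ is smooth and odd and has $0$ as a regular value, then $F^{-1}(0)$ is essential. Indeed, its image in projective space is dual to the $\gamma$-th power of the generator of $H^1$.

Finite measures are compared in the bounded Lipschitz distance
\[
\beta(\sigma,\sigma')=\sup\Big\{\Big|\int f\,d\sigma-\int f\,d\sigma'\Big| : |f|\le1,\ \operatorname{Lip}(f)\le1\Big\},
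\]
in which $f$ may depend on all $n$ coordinates. Finally, $x_{(k)}$ denotes the first $k$ coordinates of $x$. We regard $\R^n$ as a subspace of $\ell^2$, and a function on $\R^k$ as a function of $x_{(k)}$.

\subsection{Description of key results}
Let $u^{(1)},\dots,u^{(\gamma)}\in\ell^2$ be orthonormal, and let $A=\{x: x\cdot u^{(i)}=p_i\text{ for all }i\}$. Put $\theta_A=\sum_ip_iu^{(i)}$. Let $\mu_A^{(k)}$ be the Gaussian measure on $\R^k$ with mean $(\theta_A)_{(k)}$ and covariance $I_k-\sum_i u^{(i)}_{(k)}\otimes u^{(i)}_{(k)}$. The known result for flat slices is the following.

\begin{theorem}[Peterson--Sengupta \cite{PS}, Alam \cite{Alam}]\label{flat}
For every bounded continuous $f\colon\R^k\to\R$, the mean of $f$ over $S^{n-1}(\sqrt n)\cap A$ tends to $\int f\,d\mu_A^{(k)}$.
\end{theorem}

Our main results are the next two theorems. Neither assumes anything about curvature.

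\begin{theorem}\label{waist}
Let $3\le d<n$ and $0<\delta\le1$. If $(Z_t)$ is a sweepout of $\Sp$ with $\Theta(Z_t)\le1+\delta$ for all $t$, then there are a parameter $t$ and a $d$-dimensional subspace $L$ such that
\[
\beta(\sigma_{Z_t},\sigma_L)\le C\sqrt\delta .
\]
\end{theorem}

\begin{theorem}\label{odd}
Let $3\le d<n$ and $0<\delta\le1$. If $Z$ is an essential cycle in $\Sp$ with $\Theta(Z)\le1+\delta$, then $\beta(\sigma_Z,\sigma_L)\le C\sqrt\delta$ for some $d$-dimensional subspace $L$.
\end{theorem}

The exponent is optimal for each $n$ and $d$ (Remark \ref{sharp}). Since $C$ is absolute, both theorems transfer unchanged to the hyperfinite spheres of \cite{Alam}, although our proofs are standard. They also allow the dimension to tend to infinity.

\begin{theorem}\label{limit}
Fix $\gamma\ge1$ and $\theta\in\ell^2$. For large $n$, let $M_n$ be a closed smooth submanifold of codimension $\gamma$ in $S^{n-1}(\sqrt n)$, with mean curvature $h_n$. Suppose that $\Theta(M_n)\to e^{-|\theta|^2/2}$ and that one of the following holds:
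\begin{enumerate}[(a)]
\item $\theta=0$ and every $M_n$ is essential;
\item $\int|h_n-\theta_{(n)}|^2\,d\bar\sigma_{M_n}\to0$.
\end{enumerate}
Then there are subspaces $L_n\subset\R^n$ of codimension $\gamma$ such that, for every $k$ and every bounded continuous $f\colon\R^k\to\R$,
\[
\int f\,d\bar\sigma_{M_n}-\int f(\theta+z)\,d\mu_{L_n}(z)\longrightarrow0 .
\]
If in addition $\theta=\theta_A$ and $x\cdot u^{(i)}\to p_i$ in probability under $\bar\sigma_{M_n}$ for each $i$, then $\int f\,d\bar\sigma_{M_n}\to\int f\,d\mu_A^{(k)}$.
\end{theorem}

Case (b) contains Theorem \ref{flat}. The proofs proceed as follows.
\begin{enumerate}[(i)]
\item In Section 2 we show that a rectifiable probability measure with small entropy deficit is close to the Gaussian measure on a subspace (Theorem \ref{gauss}). The independence of the dimension comes from this step.
\item In Section 3 we apply this to cones. This treats slices with nearly the area of a great slice and small mean curvature.
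\item In Section 4 we remove the curvature assumption by passing to a nearby varifold, in the spirit of the selection principles of White \cite{White} and Cicalese--Leonardi \cite{CL}. For sweepouts this requires a min-max theorem that controls many weighted areas simultaneously. We derive it from the Almgren--Pitts theorem in Appendix A.
\end{enumerate}

\section{Integrating on curved slices of Gaussian space}

Let $\nu=q\,\Hd^d|_\Sigma$ be a probability measure on $\R^n$, where $\Sigma$ is countably $d$-rectifiable. At $\nu$-almost every $x$, the measures $r^{-d}\nu(x+r\,\cdot)$ converge as $r\to0$ to $q(x)$ times Lebesgue measure on a $d$-dimensional subspace \cite[\S11]{Simon}. Let $P(x)$ be the projection onto this subspace, and let $Q(x)=I-P(x)$. Put $\rho(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$.

\begin{definition}\label{adm}
The measure $\nu$ is \emph{admissible} if the following hold.
\begin{enumerate}[(a)]
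\item It has moments of all orders, and $\log q\in L^1(\nu)$. For some $\kappa$ with $\log\kappa\in L^1(\nu)$, we have $\nu(B(x,r))\ge\kappa(x)r^d$ for almost all $x$ and all $r\le1$.
\item There is $\phi\in L^2(\nu;\R^n)$ such that, for all $W\in C^1_c(\R^n;\R^n)$,
\begin{equation}\label{ibp}
\int\tr(P\,DW)\,d\nu=\int(x-\phi)\cdot W\,d\nu .
\end{equation}
\end{enumerate}
In that case we put
\[
\II=\int|\phi|^2\,d\nu,\qquad \HH=\int\log\frac q\rho\,d\nu,\qquad \DD=\DD(\nu)=\II-\HH .
\]
\end{definition}

By a cutoff argument, \eqref{ibp} holds whenever $W$ and $DW$ grow polynomially. Suppose that $\chi$ is a smooth probability density with respect to $\nu$, and that $\log\chi$ and its gradient are bounded. Applying \eqref{ibp} to $\chi W$ shows that
\begin{equation}\label{reweight}
\chi\nu\text{ is admissible, with the field }\phi+P\nabla\log\chi .
\end{equation}

For smooth $\Sigma$, the logarithmic Sobolev inequality of Ecker \cite{Ecker}, in Brendle's sharp form \cite{Brendle}, says that $\HH\le\II/2$. We do not use this. Unlike in the flat case, $\HH$ can be negative, since $\rho$ may have mass greater than $1$ on $\Sigma$. The goal of this section is the following estimate.

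\begin{theorem}\label{gauss}
Let $\nu$ be admissible. Then $\DD\ge0$, and there are a $d$-dimensional subspace $L$ and a coupling $(X,G)$ of $\nu$ and $\mu_L$ such that
\[
\E\min(1,|X-G|^2)+\E\min(1,|P(X)-P_L|^2)\le C\,\DD .
\]
\end{theorem}

There are three steps, one in each subsection.
\begin{enumerate}[(i)]
\item Observe $X$ through Gaussian noise, and show that $\DD$ controls how far the conditional law spreads in the normal directions.
\item Deduce that the tangent plane is nearly constant.
\item Compare $\nu$ with the Gaussian measure on that plane.
\end{enumerate}

\subsection{Effect of a noisy observation on the entropy}
The process used here is Eldan's stochastic localization. It was applied to stability questions in flat space in \cite{Eldan,ELS}.

Let $X$ have law $\nu$, let $B_t$ be an independent standard Brownian motion in $\R^n$, and let $Y_t=tX+B_t$. Given $(Y_s)_{s\le t}$, the law of $X$ is proportional to $e^{y\cdot x-t|x|^2/2}\,d\nu(x)$, where $y=Y_t$. Write $\langle\cdot\rangle$ for the mean with respect to this law. It is smooth in $(t,y)$ for $t>0$. Put
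\[
a=\langle x\rangle,\quad \Gamma=\langle(x-a)\otimes(x-a)\rangle,\quad \bar Q=\langle Q\rangle,\quad \bar\phi=\langle\phi\rangle .
\]
Let $X'$ be a conditionally independent copy of $X$ given $Y_t$, and define
\[
T(t)=\E\tr(\bar Q\Gamma)=\E|Q(X)(X'-a)|^2,\qquad K(t)=\E\langle\phi\cdot\bar Q(x-a)\rangle .
\]
Since $\bar Q^2\le\bar Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Kbound}
|K|\le\sqrt{\II\,T}.
\end{equation}

We use three rules. The first is $\nabla_y\langle g\rangle=\langle g(x)(x-a)\rangle$, which gives $D_ya=\Gamma$. The second is Gaussian integration by parts in $B_t$:
\begin{equation}\label{stein}
\E\big[Q(X)B_t\cdot F(X,Y_t)\big]=t\,\E\tr\big(Q(X)\,D_yF(X,Y_t)\big).
\end{equation}
In each use below, $F$ is square integrable and $D_yF$ is integrable. The third rule comes from applying \eqref{ibp} to $e^{y\cdot x-t|x|^2/2}W(x)$ with $W$ affine:
\begin{equation}\label{post}
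\langle\tr(P\,DW)\rangle=\big\langle\big((1+t)x-y+Q(x)(y-tx)-\phi\big)\cdot W\big\rangle .
\end{equation}
When we take expectations, the variable $x$ inside a bracket may be replaced by $X$. Then $y-tx$ becomes $B_t$.

\begin{lemma}\label{info}
We have
\[
\limsup_{t\to\infty}\Big(\int_0^t\E\tr\Gamma\,ds-d\log t\Big)\le\E[\phi(X)\cdot X]-2\HH .
\]
\end{lemma}

\begin{proof}
By the identity of Guo, Shamai and Verd\'u \cite{GSV}, the integral is twice the mutual information of $X$ and $Y_t$. That information equals $\frac d2\log t-\E\log J_t$, where
\[
J_t=t^{d/2}\int\exp\Big(\sqrt t\,B_1\cdot(x-X)-\frac t2|x-X|^2\Big)\,d\nu(x).
\]
The existence of tangent planes gives, almost surely,
\[
\liminf_{t\to\infty}J_t\ge q(X)(2\pi)^{d/2}e^{|P(X)B_1|^2/2}.
\]
For $t\ge1$, restricting the integral to $B(X,t^{-1/2})$ gives the integrable lower bound $\log J_t\ge\log\kappa(X)-|B_1|-\frac12$. By Fatou's lemma,
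\[
\liminf_{t\to\infty}\E\log J_t\ge\E\log q(X)+\frac d2\log2\pi+\frac d2=\HH-\frac12\big(\E|X|^2-d\big).
\]
Finally, \eqref{ibp} with $W=x$ gives $\E|X|^2-d=\E[\phi(X)\cdot X]$.
\end{proof}

\begin{lemma}\label{master}
We have
\[
\int_0^\infty\frac t{1+t}\,T(t)\,dt+\frac32\,\II\le4\DD .
\]
In particular, $\DD\ge0$.
\end{lemma}

\begin{proof}
Take $W=x-a$ in \eqref{post}. By \eqref{stein}, $\E[Q(X)B_t\cdot(X-a)]=-tT$. Hence
\begin{equation}\label{trace}
(1+t)\,\E\tr\Gamma=d+tT+\E[\phi(X)\cdot(X-a)].
\end{equation}
Constant fields in \eqref{post} give $(1+t)a=y+\bar\phi-\langle Q(x)(y-tx)\rangle$. We multiply this by $\bar\phi$ and take expectations. We have $\E[\bar\phi\cdot Y_t]=t\,\E[\phi(X)\cdot X]$, and $\E[\bar\phi\cdot Q(X)B_t]=tK$ by \eqref{stein}. Therefore
\[
(1+t)\,\E[\phi(X)\cdot(X-a)]=\E[\phi(X)\cdot X]-\E|\bar\phi|^2+tK .
\]
Now $\E|\bar\phi|^2\le\II$, and \eqref{Kbound} gives $|K|\le\frac12(1+t)T+\frac12\II/(1+t)$. Substituting in \eqref{trace}, we obtain
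\[
\E\tr\Gamma\ge\frac d{1+t}+\frac{tT}{2(1+t)}+\frac{\E[\phi(X)\cdot X]-\II}{(1+t)^2}-\frac{t\,\II}{2(1+t)^3}.
\]
Integrate and apply Lemma \ref{info}. Both $d\log t$ and $\E[\phi(X)\cdot X]$ cancel, leaving
\[
\frac12\int_0^\infty\frac t{1+t}\,T\,dt-\frac54\,\II\le-2\HH .
\]
This is the stated inequality.
\end{proof}

\subsection{Some continuity properties of the tangent plane}
The map $Q$ is only measurable. We first replace it by a smooth map of small energy.

\begin{lemma}\label{smoothing}
There is a smooth matrix-valued map $\Pi$ on $\R^n$, bounded and with bounded derivative, such that
\[
\int|\Pi-Q|^2\,d\nu+\int|D\Pi|^2\,d\nu\le C\,\DD .
\]
\end{lemma}

\begin{proof}
Let $U(t)=\E|Q(X)-\bar Q|^2=\E\tr\big((I-\bar Q)\bar Q\big)$. Taking $W=\bar Q(x-a)$ in \eqref{post} gives
\[
U=(1+t)T+\E\big[Q(X)B_t\cdot\bar Q(X-a)\big]-K .
\]
By \eqref{stein}, the middle term equals
\[
t\,\E\big[Q(X)(X'-a)\cdot Q(X')(X-a)\big]-t\,\E\tr(\bar Q^2\Gamma).
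\]
This is at most $tT$, by the Cauchy--Schwarz inequality. Thus $U\le(\frac32+2t)T+\frac12\II$, and Lemma \ref{master} gives $\int_1^2U\,dt\le44\DD$.

The process $\bar Q(t,Y_t)$ is a bounded martingale in the filtration of $Y$. By It\^o's formula,
\[
U(s)-U(t)=\int_s^t\E|D_y\bar Q|^2\,dr\qquad(0<s<t).
\]
So $U$ is nonincreasing and $U(2)\le44\DD$. There is therefore some $t\in[2,3]$ with $\E|D_y\bar Q|^2\le44\DD$. For this $t$, put $\Pi(x)=\E\,\bar Q(t,tx+B_t)$. As a Gaussian convolution of a bounded map, $\Pi$ is smooth with bounded derivative. Jensen's inequality gives $\int|\Pi-Q|^2d\nu\le U(t)$ and $\int|D\Pi|^2d\nu\le t^2\,\E|D_y\bar Q|^2$.
\end{proof}

The set $\Sigma$ may be disconnected, so $\nu$ need not satisfy a Poincar\'e inequality. The following substitute is enough.

\begin{lemma}\label{poincare}
If $g$ is smooth with bounded gradient and $|g|\le1$, then
\[
\Var_\nu(g)\le32\,\DD+\frac83\int|\nabla g|^2\,d\nu .
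\]
\end{lemma}

\begin{proof}
Let $\psi=(g-\int g\,d\nu)/4$, so that $|\psi|\le\frac12$. By \eqref{reweight}, the measures $\nu_\pm=(1\pm\psi)\nu$ are admissible. The average of their two values of $\II$ is
\[
\II+\int\frac{|P\nabla\psi|^2}{1-\psi^2}\,d\nu\le\II+\frac43\int|\nabla\psi|^2\,d\nu .
\]
Since $(1+\psi)\log(1+\psi)+(1-\psi)\log(1-\psi)\ge\psi^2$, the average of their two values of $\HH$ is at least $\HH+\frac12\int\psi^2d\nu$. Lemma \ref{master} gives $\DD(\nu_\pm)\ge0$. Hence $\frac12\int\psi^2d\nu\le\DD+\frac43\int|\nabla\psi|^2d\nu$.
\end{proof}

\begin{lemma}\label{plane}
There is a $d$-dimensional subspace $L$ such that $Q_L=I-P_L$ satisfies
\[
\int\min(1,|\Pi-Q_L|^2)\,d\nu\le C\,\DD .
\]
\end{lemma}

\begin{proof}
For a matrix $N$, apply Lemma \ref{poincare} to $\cos\tr(N\Pi)$ and $\sin\tr(N\Pi)$, and add the results. Then average over $N$ with independent standard Gaussian entries. This gives
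\[
\iint\Big(1-e^{-|\Pi(x)-\Pi(x')|^2/2}\Big)\,d\nu(x)\,d\nu(x')\le64\,\DD+\frac83\int|D\Pi|^2\,d\nu .
\]
With Lemma \ref{smoothing}, we obtain $\iint\min(1,|\Pi(x)-Q(x')|^2)\,d\nu\,d\nu\le C\DD$. Choose $x'$ for which the inner integral obeys this bound, and let $L$ be the tangent plane at $x'$.
\end{proof}

\subsection{A Gaussian approximation via Stein's method}

\begin{proof}[Proof of Theorem \ref{gauss}]
Take $\Pi$ and $L$ as above. Lemmas \ref{smoothing} and \ref{plane} give the estimate for $P(X)$. In constructing the coupling, we may assume that $\DD$ is smaller than an absolute constant.

We first discount the part of $\nu$ on which the tangent plane is far from $L$. Let
\[
\chi=e^{-|\Pi-Q_L|^2},\qquad z=\int\chi\,d\nu,\qquad \nu_0=\chi\nu/z .
\]
By Lemma \ref{plane}, $z\ge1-C\DD\ge\frac12$. Since $\nu\ge z\nu_0$, samples from $\nu$ and $\nu_0$ can be made to agree with probability at least $z$. It therefore suffices to show that the quadratic Wasserstein distance satisfies $\mathcal W_2(\nu_0,\mu_L)^2\le C\DD$.

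Let $\phi_0=\phi+P\nabla\log\chi$ be the field of $\nu_0$. We have
\[
\chi|\nabla\log\chi|^2\le2|D\Pi|^2,\qquad \chi|\Pi-Q_L|^2\le\min(1,|\Pi-Q_L|^2).
\]
Lemmas \ref{master}, \ref{smoothing} and \ref{plane} thus give
\[
e_1^2:=\int|\phi_0|^2\,d\nu_0\le C\DD,\qquad e_2^2:=\int|P-P_L|^2\,d\nu_0\le C\DD .
\]
Let $X_0$ have law $\nu_0$. Use \eqref{ibp} for $\nu_0$ with $W=Q_Lx$. As $\tr(PQ_L)=\frac12|P-P_L|^2$, this gives $\E|Q_LX_0|^2=\frac12e_2^2+\E[\phi_0\cdot Q_LX_0]$. Hence
\begin{equation}\label{height}
\E|Q_LX_0|^2\le e_1^2+e_2^2 .
\end{equation}

For the component in $L$ we follow Ledoux--Nourdin--Peccati \cite{LNP}. Let $G_0$ have law $\mu_L$ and be independent of $X_0$. For $s>0$, put
\[
c=e^{-s},\qquad b=\sqrt{1-c^2},\qquad X_s=cP_LX_0+bG_0 .
\]
Let $R=P_L(P(X_0)-P_L)P_L$. For $v\in C^1_c(L;L)$, use \eqref{ibp} in $X_0$ and Gaussian integration by parts in $G_0$. The result is
\begin{align*}
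\E[X_s\cdot v(X_s)-\dv v(X_s)]
&=c\,\E[\phi_0(X_0)\cdot v(X_s)]+c^2\,\E\tr\big(R\,Dv(X_s)\big)\\
&=\E\Big[\Big(c\,\phi_0(X_0)+\frac{c^2}b\,RG_0\Big)\cdot v(X_s)\Big].
\end{align*}
By duality, the Fisher information $\mathcal I_s$ of $X_s$ relative to $\mu_L$ satisfies $\sqrt{\mathcal I_s}\le ce_1+c^2e_2/b$. Along the Ornstein--Uhlenbeck flow, the speed in $\mathcal W_2$ is at most $\sqrt{\mathcal I_s}$ \cite{OV}. So the law of $P_LX_0$ is within distance
\[
\int_0^\infty\sqrt{\mathcal I_s}\,ds\le e_1+e_2
\]
of $\mu_L$. Together with \eqref{height}, this completes the proof.
\end{proof}

\section{Integrating over slices of small mean curvature}

We pass from the sphere to Gaussian space by taking cones.

\begin{lemma}\label{cone}
Let $d\ge3$, and let $V$ be a nonzero integral $m$-varifold in $\Sp$ with bounded mean curvature $h$. Let $\xi$ have law $\bar\sigma_V$, and let $R$ be the length of an independent standard Gaussian vector in $\R^d$. Then the law $\nu$ of $X=R\xi/\sqrt d$ is admissible, with
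\[
\phi(X)=\frac{\sqrt d}R\,h(\xi),\qquad \HH\ge-\log\Theta(V).
\]
\end{lemma}

\begin{proof}
In polar coordinates, the density of $\nu$ on the cone over $V$ is $q=\vartheta\rho/\Theta(V)$, where $\vartheta\ge1$ is the multiplicity. This gives the bound on $\HH$.

By the monotonicity formula \cite[\S17]{Simon}, $\vartheta$ is bounded, and $\sigma_V(B(\xi,r))\ge c_Vr^m$ for $r\le1$ and $\xi$ in the support. So condition (a) of Definition \ref{adm} holds, with $\kappa(x)$ a constant multiple of $|x|^m(1+|x|)^{-m}e^{-(1+|x|)^2/2}$.

For condition (b), put $e=\xi/\sqrt d$. Then $P(X)=P_\xi+e\otimes e$, where $P_\xi$ projects onto the tangent plane of $V$. The mean curvature of $V$ in $\R^n$ is $h-me/\sqrt d$. Integrating by parts in $\xi$ and in $R$ respectively, we get
\begin{align*}
\E\tr\big(P_\xi\,DW(X)\big)&=\E\Big[\Big(\frac mR\,e-\frac{\sqrt d}R\,h\Big)\cdot W(X)\Big],\\
\E\big[e\cdot DW(X)e\big]&=\E\Big[\Big(R-\frac mR\Big)e\cdot W(X)\Big].
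\end{align*}
The sum of these identities is \eqref{ibp}. Finally, $\phi\in L^2$ because $d\,\E R^{-2}=d/(d-2)\le3$.
\end{proof}

\begin{proposition}\label{curved}
Let $V$ be as in Lemma \ref{cone}, and put
\[
\Delta(V)=\log\Theta(V)+3\int|h|^2\,d\bar\sigma_V .
\]
Then $\Delta(V)\ge0$, and $\beta(\bar\sigma_V,\sigma_L)\le C\sqrt{\Delta(V)}$ for some $d$-dimensional subspace $L$.
\end{proposition}

\begin{proof}
By Lemma \ref{cone} and Theorem \ref{gauss}, $0\le\DD(\nu)\le\Delta(V)$. Let $L$ and $(X,G)$ be given by that theorem. The vectors $\xi=\sqrt d\,X/|X|$ and $\xi'=\sqrt d\,G/|G|$ have laws $\bar\sigma_V$ and $\sigma_L$. They satisfy $|\xi-\xi'|\le2\sqrt d\,|X-G|/|G|$. Hence
\[
\beta(\bar\sigma_V,\sigma_L)\le2\,\mathbb P(|X-G|>1)+2\,\E\Big[\frac{\sqrt d}{|G|}\min(1,|X-G|)\Big].
\]
The probability is at most $\E\min(1,|X-G|)$. The Cauchy--Schwarz inequality and the bound $d\,\E|G|^{-2}\le3$ finish the proof.
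\end{proof}

\section{Integrating over slices of nearly least area}

A varifold $V$ is \emph{stationary for the weight} $u>0$ if the first variation of $\int u\,d\|V\|$ vanishes. This means that
\[
\int(u\dv_VW+\nabla u\cdot W)\,d\|V\|=0
\]
for all tangent fields $W$. Replacing $W$ by $W/u$ shows that $V$ has mean curvature $(\nabla u)^\perp/u$. The next proposition reduces the main theorems to Proposition \ref{curved}.

\begin{proposition}\label{select}
Let $u_1,\dots,u_l$ be smooth positive functions on $\Sp$ with $|\nabla u_i|\le\Lambda u_i$, and let $\eps>0$. Let $\mathcal Z$ be either a sweepout or a set consisting of one essential cycle. Then there are a member $Z$ of $\mathcal Z$ and a nonzero integral $m$-varifold $V$ in $\Sp$, with mean curvature $|h|\le\Lambda$, such that
\[
\int u_i\,d\sigma_V\le\int u_i\,d\sigma_Z+\eps\qquad\text{for every }i.
\]
\end{proposition}

\begin{proof}
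Sweepouts are treated in Appendix A. Suppose that $Z$ is essential. Essential cycles are centrally symmetric, and $V$ will be one, so we may replace each $u_i$ by its even part. Minimize
\[
\max_i\Big(\int u_i\,d\sigma_{Z'}-\int u_i\,d\sigma_Z\Big)
\]
over essential cycles $Z'$. A minimizing sequence has bounded mass. Weighted area is lower semicontinuous in the flat topology, and homology classes are closed. The compactness theorem for flat chains modulo $2$ \cite{Fleming} therefore gives a rectifiable minimizer $V\ne0$, and the minimum is at most $0$.

Flows of odd vector fields preserve essential cycles. The first variations of the $l$ weighted areas of $V$ along such fields form a linear subspace of $\R^l$. By minimality, this subspace misses the open negative orthant. It is thus orthogonal to a probability vector $(p_i)$. The first variations along even fields vanish by symmetry. Hence $V$ is stationary for the weight $\sum_ip_iu_i$, and $|h|\le\Lambda$.
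\end{proof}

\begin{proof}[Proof of Theorems \ref{waist} and \ref{odd}]
The distances in question are at most $3$, so we may assume that $\delta\le\frac14$. Choose smooth functions $g_1=0,g_2,\dots,g_l$ that form a $\delta$-net, in the uniform norm, of the $1$-Lipschitz functions on $\Sp$ bounded by $1$. Apply Proposition \ref{select} with
\[
u_i=1+\sqrt\delta\,g_i,\qquad \Lambda=2\sqrt\delta,\qquad \eps=\delta .
\]
We obtain $Z$ and $V$ with $|h|^2\le4\delta$ and
\begin{equation}\label{compare}
\Theta(V)+\sqrt\delta\int g_i\,d(\sigma_V-\sigma_Z)\le1+2\delta\qquad\text{for every }i.
\end{equation}
Taking $i=1$ gives $\Theta(V)\le1+2\delta$, and so $\Delta(V)\le14\delta$. The inequality $\Delta(V)\ge0$ gives $\Theta(V)\ge1-12\delta$. Inserting this into \eqref{compare}, we find that $\int g_i\,d(\sigma_V-\sigma_Z)\le14\sqrt\delta$ for every $i$. Since the $g_i$ form a $\delta$-net and the two total masses add up to at most $3$,
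\[
\beta(\sigma_Z,\sigma_V)\le14\sqrt\delta+3\delta .
\]
Also $\beta(\sigma_V,\bar\sigma_V)\le|\Theta(V)-1|\le12\delta$. Proposition \ref{curved} provides $L$ with $\beta(\bar\sigma_V,\sigma_L)\le C\sqrt\delta$. The triangle inequality completes the proof.
\end{proof}

\begin{remark}\label{sharp}
The exponent cannot be improved, even for fixed $n$ and $d$. Let $\Psi_\eps$ be the flow of an odd field on $\Sp$ that equals $x_1x_2x_3\,e_{d+1}$ on $\Sp\cap\R^d$. Apply it to the parallel slices $\Sp\cap(\R^d\times\{p\})$, $p\in\R^\gamma$. The images form a sweepout, and the one with $p=0$ is essential. Great slices are minimal, so for small $p$ the images have $\Theta\le1-c|p|^2+O(\eps|p|+\eps^2)$ with some $c>0$. Hence all the images have $\Theta\le1+O(\eps^2)$. On the other hand, $x_1x_2x_3$ is at positive $L^1$ distance from the affine functions on $\Sp\cap\R^d$. Testing with $\min(1,\dist(\cdot,L))$ shows that every image is at $\beta$-distance at least a constant times $\eps$ from every great slice.
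\end{remark}

We can now let the dimension tend to infinity.

\begin{proof}[Proof of Theorem \ref{limit}]
Let $d=n-\gamma$, and let $\xi_n$ have law $\bar\sigma_{M_n}$. We claim that there are subspaces $L_n$ with the following property. If $G_n$ has law $\mu_{L_n}$ and $v_1,\dots,v_r\in\ell^2$ are fixed, then the laws of
\begin{equation}\label{merge}
(\xi_n\cdot v_j)_{j\le r}\qquad\text{and}\qquad\big((\theta+G_n)\cdot v_j\big)_{j\le r}
\end{equation}
are at $\beta$-distance tending to $0$. The second family of laws is tight. Scalar factors that tend to $1$ in probability can therefore be ignored.

In case (a), rescale $M_n$ by $\sqrt{d/n}$ and apply Theorem \ref{odd}. The claim follows because $\sqrt d\,G_n/|G_n|$ has law $\sigma_{L_n}$ and $|G_n|/\sqrt d\to1$ in probability.

In case (b), apply Lemma \ref{cone} after the same rescaling. It gives $X=R\xi_n/\sqrt n$ and $\phi=\sqrt n\,h_n(\xi_n)/R$. The factor $\sqrt n/R$ is independent of $\xi_n$ and tends to $1$ in $L^2$. Hence $\E|\phi-\theta_{(n)}|^2\to0$. Constant fields in \eqref{ibp} give $\E X=\E\phi$. The law of $X-\theta_{(n)}$ is admissible with the field $\phi-\theta_{(n)}$, and its value of $\HH$ is at least
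\[
-\log\Theta(M_n)-\theta_{(n)}\cdot\E X+\tfrac12|\theta_{(n)}|^2,
\]
which tends to $0$. So its value of $\DD$ tends to $0$, and Theorem \ref{gauss} proves the claim.

Taking $v_j=e_j$ in \eqref{merge} and using tightness gives the first assertion. Under the additional hypothesis, take $v_i=u^{(i)}$. Then $G_n\cdot u^{(i)}\to0$ in probability, which means that $P_{L_n}u^{(i)}_{(n)}\to0$. Let $Q_n$ be the projection onto the orthogonal complement of $L_n$ in $\R^n$. It has rank $\gamma$, and $Q_nu^{(i)}\to u^{(i)}$ for each $i$. Hence $Q_n\to\sum_iu^{(i)}\otimes u^{(i)}$ in norm. The law of $(\theta+G_n)_{(k)}$ thus converges to $\mu_A^{(k)}$.
\end{proof}

\begin{remark}
The centre $\theta_n$ of the flat slice $S^{n-1}(\sqrt n)\cap A$ tends to $\theta_A$. This slice has $\Theta=(1-|\theta_n|^2/n)^{m/2}$ and $|h_n-\theta_n|=O(n^{-1/2})$, so it falls under case (b). For curved slices, continuity of $f$ cannot be weakened to measurability. The slices $\{x_1=\eps_n\sin x_2\}$ fall under case (a), with $A=\{x_1=0\}$, if $\eps_n\downarrow0$ fast enough. The indicator of $\{x_1=0\}$ has mean $0$ on each of them and mean $1$ in the limit.
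\end{remark}

\appendix

\section{Some results on min-max with several weights}

We prove Proposition \ref{select} for sweepouts. The idea is to turn the choice of a weight, and the choice of a member of the sweepout, into very long extra directions of the ambient manifold. Throughout, $S^N$ is a unit sphere with $N>m$, and its sweepouts by $m$-cycles have $N-m$ parameters. Flat continuity and continuity of area together imply that the measures $\|Z_t\|$ vary weakly continuously.

We use the following result of Almgren \cite{Almgren65} and Pitts \cite[Chapters 3 and 4]{Pitts}. For the passage from continuous to discrete families, see \cite[\S13]{MarquesNeves} and \cite{GL}.

\begin{theorem}[Almgren--Pitts]\label{AP}
Let $(Z_t)$ be a family of $m$-cycles modulo $2$ in a closed Riemannian manifold, parametrized by a cube. Suppose that it is continuous in the flat topology, has continuous area, vanishes on the boundary, and is not null-homotopic relative to the boundary. Then there is a nonzero stationary integral $m$-varifold whose mass is at most the largest area of the $Z_t$.
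\end{theorem}

We also use Almgren's description of the homotopy class of such a family \cite{Almgren62,Pitts}. Subdivide the cube finely and assign $Z_t$ to each vertex $t$. Extend this to a chain map by assigning chains of small mass to the cells of positive dimension. The family is nontrivial exactly when the chains assigned to the top cells add up to a nonzero homology class.

\begin{lemma}\label{collapse}
Let $V_j$ be integral $m$-varifolds with connected supports in manifolds $N_j$. Suppose that an open subset of $N_j$ is identified with $S^N\times B(0,R_j)\subset S^N\times\R^r$, where $R_j\to\infty$, and that the support of $V_j$ meets $S^N\times\{0\}$. On this subset, in the product metric, suppose that the $V_j$ have uniformly bounded mass and are stationary for weights $e^{\psi_j(x,s)}$. Suppose also that the $\psi_j$ are bounded in $C^1$ and converge locally in $C^1$ to a function $\psi(x)$.

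Then, for large $j$, the supports lie in a fixed compact subset of $S^N\times\R^r$. Moreover, there is a nonzero integral varifold $V$ in $S^N$, with connected support and stationary for $e^\psi$, such that along a subsequence
\[
\int g_j\,d\|V_j\|\longrightarrow\int g\,d\|V\|
\]
whenever continuous functions $g_j(x,s)$ converge locally uniformly to $g(x)$.
\end{lemma}

\begin{proof}
The mean curvatures are uniformly bounded. The monotonicity formula therefore gives uniform lower bounds for the masses of balls centred on the supports. Connectedness and the mass bound then confine the supports to a fixed compact set.

By Allard's compactness theorem \cite{Allard}, a subsequence converges to an integral varifold $V_\infty$, which is stationary for $e^{\psi(x)}$. The lower mass bounds show that $V_\infty\ne0$ and that the supports converge in the Hausdorff distance. So the support of $V_\infty$ is connected.

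Testing stationarity with the field $\sum_is_i\partial_{s_i}$ gives $\int|\nabla^{V_\infty}s|^2e^\psi\,d\|V_\infty\|=0$. Thus the projection onto $S^N$ is an isometry on almost every tangent plane. The image $V$ of $V_\infty$ under this projection is integral, and $\|V\|$ is the image of $\|V_\infty\|$. Testing with fields that do not depend on $s$ shows that $V$ is stationary for $e^\psi$.
\end{proof}

\begin{lemma}\label{param}
Let $(Z_t)$ be a sweepout of $S^N$, and let $t\mapsto\tau(t)$ be a continuous map into $\T=\R^r/\mathbb Z^r$. Let $\Phi(x,\tau,y)$ be smooth on $S^N\times\T\times\R^l$, and suppose that
\begin{equation}\label{faces}
y_i\,\partial_{y_i}\Phi<0\qquad\text{whenever }|y_i|\ge1 .
\end{equation}
Put
\[
\mathcal M=\max_{t,\ y\in[-1,1]^l}\int e^{\Phi(x,\tau(t),y)}\,d\|Z_t\|(x).
\]
Then there are $\tau_*\in\T$, $y_*\in[-1,1]^l$ and a nonzero integral $m$-varifold $V$ in $S^N$ with connected support, with the following properties. At $(\tau_*,y_*)$, the varifold $V$ is stationary for $e^\Phi$, and
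\[
\int e^\Phi\,d\|V\|\le\mathcal M,\qquad \int\nabla_y\Phi\;e^\Phi\,d\|V\|=0 .
\]
\end{lemma}

\begin{proof}
We use induction on $l$, for all $N$ at once.

Let $l=0$. For large $R$, give $S^N\times(\R^r/R\mathbb Z^r)$ the product metric multiplied by $e^{2\Phi(x,s/R)/m}$. The family $Z_t\times\{R\tau(t)\}$ has areas at most $\mathcal M$. It is nontrivial because its projection to $S^N$ is. Apply Theorem \ref{AP}. By monotonicity, the support of the resulting varifold has finitely many components, and the restriction to one of them is again stationary. Centre the coordinate $s$ at a point of that component, let $R\to\infty$ along a suitable sequence, and apply Lemma \ref{collapse}.

Now let $l\ge1$, and write $y=(y_1,y')$. Identify $S^{N+1}$ minus its poles with $S^N\times\R$, so that the round metric is the product metric divided by $\cosh^2s$. The cycles $Z_t\times\{s\}$, with $s\in[-\infty,\infty]$, form a sweepout of $S^{N+1}$. Indeed, multiplying the chains in Almgren's construction for $(Z_t)$ by short intervals gives chains for the new family, and these add up to $S^{N+1}$.

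Fix $x_0\in S^N$ and a smooth function $0\le\zeta\le1$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. For large $R$, let $\omega_R(s)$ be smooth, even and nondecreasing in $|s|$, with
\[
\omega_R=0\ \text{ for }|s|\le2R,\qquad \omega_R'=m\tanh s\ \text{ for }|s|\ge3R .
\]
Define
\[
\Phi_R(x,s,\tau,y')=\zeta\big(\tfrac sR\big)\,\Phi\big(x,\tau,\tfrac sR,y'\big)+\big(1-\zeta\big(\tfrac sR\big)\big)\,\Phi(x_0,\tau,0,y')-\omega_R(s).
\]
Product area with the weight $e^{\Phi_R}$ equals round area with the weight $e^{\widetilde\Phi_R}$, where $\widetilde\Phi_R=\Phi_R+m\log\cosh s$. Near the poles, $\widetilde\Phi_R$ does not depend on $(x,s)$, so it is smooth on $S^{N+1}\times\T\times\R^{l-1}$. It satisfies \eqref{faces} in the variables $y'$. Moreover, for large $R$ and $y'\in[-1,1]^{l-1}$,
\begin{equation}\label{caps}
s\,\partial_s\Phi_R<0\qquad\text{whenever }|s|\ge R .
\end{equation}
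For $|s|\le3R$ this follows from \eqref{faces}. For $|s|\ge3R$, the derivative of $\omega_R$ dominates the derivatives of the other terms, which are $O(1/R)$.

By \eqref{caps}, the weighted areas in the new sweepout are at most $\mathcal M$. The induction hypothesis gives $\tau_R$, $y_R'$ and a varifold $V_R$ in $S^{N+1}$. The field $\partial_s$ extends smoothly over the poles and preserves the product metric. Testing stationarity with it, and measuring $V_R$ in the product metric, we get
\begin{equation}\label{balance}
\int\partial_s\Phi_R\;e^{\Phi_R}\,d\|V_R\|=0 .
\end{equation}
By \eqref{caps} and \eqref{balance}, the support of $V_R$ cannot lie in one of the caps $\{\pm s\ge R\}$. Being connected, it contains a point with coordinate $|s_R|\le R$.

On the region $|s-s_R|<R$ we have $\Phi_R=\Phi(x,\tau_R,s/R,y_R')$. Choose a sequence $R\to\infty$ along which $(\tau_R,s_R/R,y_R')$ converges, to $(\tau_*,y_*)$ say. Apply Lemma \ref{collapse} on these regions. The bound by $\mathcal M$ and the equations for the $y'$-derivatives pass to the limit. Equation \eqref{balance}, multiplied by $R$, becomes the equation for the $y_1$-derivative.
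\end{proof}

\begin{proof}[Proof of Proposition \ref{select} for sweepouts]
By scaling, Lemma \ref{param} holds on $\Sp$ with $\sigma_V$ and $\sigma_{Z_t}$ in place of the area measures. Let $\T=\R^\gamma/\mathbb Z^\gamma$, and let $\tau(t)$ be the class of $t$. The functions $t\mapsto\int u_i\,d\sigma_{Z_t}$ are continuous on $\T$. Choose smooth functions $b_i$ on $\T$ with
\[
\int u_i\,d\sigma_{Z_t}<b_i(t)<\int u_i\,d\sigma_{Z_t}+\frac\eps2,
\]
and put $w_i(x,\tau)=u_i(x)/b_i(\tau)$. For $0<\alpha\le\frac12$, let $p_i=\alpha^{-y_i}$ and define
\[
\Phi=\log\Big(\sum_ip_iw_i\Big)+1-\sum_ip_i+\alpha\sum_i\log p_i .
\]
Then
\[
p_i\,\partial_{p_i}\Phi=\frac{p_iw_i}{\sum_jp_jw_j}-p_i+\alpha .
\]
This is positive for $p_i\le\alpha$ and negative for $p_i\ge1/\alpha$, so \eqref{faces} holds. Since $\int w_i(\cdot,t)\,d\sigma_{Z_t}\le1$ and $se^{1-s}\le1$ for $s>0$, we have $\mathcal M\le\alpha^{-l\alpha}$.

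Let $V$, $\tau_*$ and $y_*$ be given by Lemma \ref{param}, and evaluate everything at $(\tau_*,y_*)$. The weight $e^\Phi$ is a positive combination of the $u_i$, so $|h|\le\Lambda$. Put $A_i=\int w_i\,d\sigma_V$ and $\bar A=\sum_ip_iA_i$. The equations for the $y$-derivatives read
\[
p_iA_i=(p_i-\alpha)\bar A .
\]
Hence $A_i\le\bar A$ for every $i$. Summing the equations gives $\sum_ip_i=1+l\alpha$. The weighted mass of $V$ is therefore at least $e^{-l\alpha}\alpha^{l\alpha}\bar A$, and it is at most $\mathcal M$. It follows that
\[
\int u_i\,d\sigma_V\le e^{l\alpha}\alpha^{-2l\alpha}\,b_i(\tau_*)\qquad\text{for every }i .
\]
The factor in front tends to $1$ as $\alpha\to0$, and the $b_i$ are bounded independently of $\alpha$. For small $\alpha$, the proposition thus holds with $Z=Z_{\tau_*}$.
\end{proof}

\section{Working with the fibres of an analytic map}

\begin{proposition}
Let $F\colon\Sp\to(0,1)^\gamma$ be real analytic, and suppose that the critical points in each fibre form an $\Hd^m$-null set. Then the fibres $Z_t=F^{-1}(t)$ form a sweepout.
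\end{proposition}

\begin{proof}
Every fibre has dimension at most $m$. So the preimage of a $j$-dimensional coordinate box $b$ has dimension at most $m+j$. These preimages belong to one bounded subanalytic family. Crofton's formula and the uniform bound on numbers of components in such a family \cite{YC} give a constant $K_F$ such that
\begin{equation}\label{tame}
\Hd^{m+j}\big(F^{-1}(b)\cap B(x,r)\big)\le K_F\,r^{m+j}.
\end{equation}

Fix $t$, and cover the critical points of $Z_t$ by finitely many balls with $\sum r^m<\eps$. Inside these balls, every fibre has area at most $K_F\eps$. Away from the critical points, $Z_{t'}$ converges smoothly to $Z_t$ as $t'\to t$. Hence the area is continuous in $t$, and so is the current obtained by orienting the regular part of $Z_t$. These currents have no boundary at regular values, and therefore none at any value, by Sard's theorem. For integral cycles of bounded mass, weak convergence implies flat convergence \cite[\S31]{Simon}. Reduction modulo $2$ preserves both flat continuity and the areas.

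It remains to check that the family is nontrivial. Each fibre can be covered by finitely many balls with $\sum r^{m+1}<\eps$. By compactness, the preimage of every sufficiently small box lies in such a union. By \eqref{tame}, the preimages of small boxes of positive dimension then have uniformly small mass. For a fine generic grid, the preimages of the cells are manifolds with corners, and they serve as the chains in Almgren's construction. Those of top dimension add up to $\Sp$.
\end{proof}

\end{document}
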